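# The trapping redundancy of long BCH codes beyond half the minimum distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(a,b)$-trapping redundancy of an $[n,k,d]$ linear code is the least number of rows of a parity-check matrix in which every error of weight $a$ violates at least $b$ checks. The collective version requires this for all weights from $1$ to $a$. Probabilistic arguments show that $n-k$ rows suffice for codes well below the Gilbert–Varshamov bound. We ask when a code above that bound needs redundant rows. We answer this question for primitive binary BCH codes of fixed distance $d\ge5$ and sufficiently large length, for all fixed $d/2<a<d$ and $b\ge3$. The trapping redundancy equals $n-k$ if and only if $a+b\le d$, and the collective trapping redundancy equals $n-k$ if and only if $a+b\le d-2$. Past either threshold the number of redundant rows is $\Theta(\log\log n)$, except that it is exactly one when the threshold is exceeded by one and $b$ is even. When $a+b=d$, each error weight up to $a$ can be handled with no redundant row, while handling all of them together takes unboundedly many. The lower bounds come from a theorem on sums of algebraic curves in characteristic two.

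## I. Introduction

A linear code has many parity-check matrices, and a decoder may behave very differently on two of them. One reason is the presence of light errors that violate only a few checks. An error of weight $a$ whose syndrome has weight $c$ is called an $(a,c)$-*trapping set*. Such errors cause error floors in iterative decoding [1], and they are easily overlooked when the syndrome is itself measured with noise [2]. Linearly dependent rows can remove them, so it is natural to ask how many rows are needed.

Laendner, Hehn, Milenkovic, and Huber [3] named this number the *trapping redundancy* and proposed an upper bound for $a\le\lfloor(d-1)/2\rfloor$. Tsunoda and Fujiwara [4] found a gap in that proof and established a bound valid for all $a\le d-1$. Their bound also covers the *collective* trapping redundancy, in which all weights up to $a$ are treated at once. For codes sufficiently far below the Gilbert–Varshamov bound, it equals the trivial lower bound $n-k$.

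This leaves open what happens above the Gilbert–Varshamov bound, where the standard binary examples are long BCH codes. The $t$-error-correcting code of length $n=2^m-1$ has $d=2t+1$ and $n-k=tm$. In the range $t<a\le d-1$ newly covered by [4], the probabilistic bound is at least $am-O(1)$. Encoding the syndrome with a second code [2], [5] does better and needs $O(\log m)$ redundant rows for fixed $b$. Neither method tells us whether any redundant row is necessary. The only nontrivial lower bound we know of is the sphere-packing bound, which applies to the collective problem once $a$ reaches the covering radius $d-2$ [6], [7].

The purpose of this paper is to decide the question for all fixed $t<a\le 2t$ and $b\ge3$ when $m$ is large. Redundant rows are unnecessary exactly when $a+b\le d$ in the ordinary problem, and exactly when $a+b\le d-2$ in the collective problem. Past these thresholds we determine the order of the number of redundant rows. For $a\ge d-2$ and $a\ge d-4$, respectively, we determine it up to an additive constant.

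The lower bounds are proved in two steps. First, we show that the syndromes not produced by errors of weight $a$ lie on two explicit determinantal varieties. This step uses the method of splitting a polynomial by computing a Galois group, which comes from work on the covering radius [6], [7]. Related curves and covers appear in [8], [9]. Second, we show that a matrix with too few rows would place an iterated sum of a curve inside one of these varieties, and we determine which curves allow this. The second step is analogous to results on summands of complex theta divisors [10], [11], although it does not use them.

Our results are asymptotic, and we impose no sparsity condition on the matrices.

Section II collects definitions and known facts. Section III proves the main theorem, and Section IV discusses what remains open.

## II. Preliminaries

Let $\mathcal C$ be a binary $[n,k,d]$ code and let $1\le a<d$. The *trapping redundancy* $T_{a,b}(\mathcal C)$ is the least number of rows of a parity-check matrix $H$ of $\mathcal C$ such that $\operatorname{wt}(Hx^T)\ge b$ whenever $\operatorname{wt}(x)=a$. The *collective trapping redundancy* $\overline T_{a,b}(\mathcal C)$ is defined in the same way with $1\le\operatorname{wt}(x)\le a$. Thus $n-k\le T_{a,b}\le\overline T_{a,b}$.

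Encoding the syndrome by a shortened BCH code of distance at least $b$, extended if $b$ is even, gives the following.

**Proposition 2.1** ([2], [5]). *For fixed $b$,*
$$\overline T_{a,b}(\mathcal C)\le n-k+\left\lfloor\frac{b-1}{2}\right\rfloor\log_2(n-k)+O(1).$$

If every nonzero syndrome comes from an error of the prescribed weights, then the column space of $H$ must have distance at least $b$. In that case the sphere-packing bound shows that Proposition 2.1 is sharp. Incidentally, this shows that the gap found in [4] cannot be repaired in full generality. For $(a,b)=(1,3)$, the bound of [3, Theorem 3.4] reads $T_{1,3}\le n-k+5$. For a Hamming code with $n-k=27$, this would require a $[32,27,3]$ code, which does not exist.

From now on, fix $t\ge2$ and put $q=2^m$ and
$$\gamma(x)=(x,x^3,\dots,x^{2t-1}).$$
The primitive narrow-sense BCH code $\mathcal B_{t,m}$ has coordinates indexed by $\mathbb F_q^*$. The *syndrome* of an error with support $S$ is $\sum_{x\in S}\gamma(x)\in\mathbb F_q^t$. For large $m$ we have $n-k=tm$ and $d=2t+1$ [12, Ch. 9].

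We use the classical error locators and determinants of Peterson and Berlekamp [13], [14], in a form valid over any field $F$ of characteristic two. For $s,s'\in F^t$, write $s\equiv_l s'$ if their first $l$ coordinates agree. Let $\mathbf e_l$ be the $l$th unit vector and let $\partial=d/dz$. A power series is *even* if it involves only even powers of $z$.

For a unit $\epsilon\in F[[z]]$, let $\lambda(\epsilon)\in F^t$ list the coefficients of $1,z^2,\dots,z^{2t-2}$ in $\partial\epsilon/\epsilon$. The map $\lambda$ turns products into sums, and
$$\lambda(1+xz)=\gamma(x),\qquad \lambda(1+wz^{2l-1})\equiv_l w\mathbf e_l .$$
By adjusting one coordinate at a time, we obtain for each $s\in F^t$ a polynomial $\epsilon_s$ with $\epsilon_s(0)=1$ and $\lambda(\epsilon_s)=s$. Its coefficients are polynomials in $s$ over $\mathbb F_2$.

For $0\le l\le t$, define
$$\mathcal O_l=\{f\in F[[z]] : z^{2l}\mid\partial f\},\qquad M_l(s)=\epsilon_s\mathcal O_l .$$
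The ring $\mathcal O_l$ consists of the series with no term $z,z^3,\dots,z^{2l-1}$. Since $\partial\epsilon$ is even, a unit $\epsilon$ lies in $\mathcal O_l$ exactly when $\lambda(\epsilon)\equiv_l0$. The following facts are immediate.

- **(M1)** $M_l(s)M_l(s')\subseteq M_l(s+s')$ and $M_l(s)\subseteq M_{l-1}(s)$. A unit $f$ lies in $M_l(s)$ exactly when $\lambda(f)\equiv_l s$.
- **(M2)** If $l\ge1$, $f\in M_l(s)$, and $f(0)=0$, then $f/z^2\in M_{l-1}(s)$.
- **(M3)** A polynomial in $\mathcal O_l$ of degree at most $2l$ is even. One of degree at most $2l+2$ has derivative $cz^{2l}$ for some $c\in F$.

A *locator* of $s$ at level $l$ is a nonzero polynomial in $M_l(s)$. Let $\rho_l(s)$ be the least degree of such a locator.

Write $\epsilon_s=\sum c_iz^i$, with $c_i=0$ for $i<0$. We have $f\in M_l(s)$ exactly when $f\epsilon_s\in\mathcal O_l$. Hence the locators of degree at most $l$ are the nonzero vectors in the kernel of
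$$(c_{2i-1-p})_{1\le i\le l,\ 0\le p\le l}.\tag{1}$$
In particular $\rho_l\le l$, and each condition $\rho_l(s)\le p$ is a system of polynomial equations over $\mathbb F_2$.

Let $\Delta_p$ be the minor of (1) omitting column $p$. Put $\sigma_l=\sum_p\Delta_pz^p$ and $\theta_l(s)=\Delta_l$, with $\theta_0=1$. Then $\sigma_l\in M_l(s)$ by Cramer's rule, and $\theta_l(s)=0$ exactly when $\rho_l(s)<l$. For example, $\theta_1=s_1$ and $\theta_2=s_1^3+s_2$.

**Lemma 2.2.** *Let $1\le l\le t$. Then $\sigma_l(0)=\theta_{l-1}(s)$. If this value is nonzero, every locator at level $l$ of degree at most $l$ is a scalar multiple of $\sigma_l$. Moreover,*
$$\theta_l(s+\gamma(x))=x^l\sigma_l(1/x)=\theta_{l-1}(s)x^l+\dots+\theta_l(s),\tag{2}$$
$$\theta_l(s+w\mathbf e_l)=\theta_l(s)+w\,\theta_{l-2}(s)\qquad(l\ge2),\tag{3}$$
$$\theta_l(\gamma(x_0)+\dots+\gamma(x_l))=\prod_{i<p}(x_i+x_p).\tag{4}$$

*Proof.* Multiplying $\epsilon_s$ by an element of $\mathcal O_l$ with constant term $1$ performs unitriangular row operations on (1). So the minors may be computed from any $\epsilon$ with $\epsilon(0)=1$ and $\lambda(\epsilon)\equiv_l s$.

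Expansion along the first row gives $\Delta_0=\theta_{l-1}$. If this is nonzero, the kernel of (1) has dimension one. Multiplication of $\epsilon_s$ by $1+xz$ adds $x$ times column $p+1$ to column $p$, which gives (2). Multiplication by $1+wz^{2l-1}$ changes only the entry $(l,0)$. Its cofactor in $\Delta_l$ is $\theta_{l-2}$, which gives (3).

The left side of (4) vanishes when $x_l=x_i$ for some $i<l$, because there is then a locator of degree less than $l$. Hence (4) follows from (2) by induction. ∎

## III. Bounds by algebraic geometry

Our main result treats both kinds of trapping redundancy together.

**Theorem 3.1.** *Fix $t\ge2$, $t<a\le2t$, and $b\ge3$, and put $d=2t+1$. Let $(T,\delta)$ be either $(T_{a,b}(\mathcal B_{t,m}),\,d)$ or $(\overline T_{a,b}(\mathcal B_{t,m}),\,d-2)$. The following hold for all sufficiently large $m$.*

1. *If $a+b\le\delta$, then $T=n-k$.*
2. *If $a+b=\delta+1$ and $b$ is even, then $T=n-k+1$.*
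3. *In every other case, put $v=\max\{1,\lceil(\delta-a)/2\rceil\}$ and $u=\lfloor(b-1)/(2v)\rfloor$. Then $u\ge1$ and*
$$u\log_2m-O(1)\le T-(n-k)\le\left\lfloor\frac{b-1}2\right\rfloor\log_2m+O(1).$$

*The implied constants depend only on $t$, $a$, and $b$.*

The two coefficients in the last case agree when $a\ge\delta-2$.

The collective upper bound in the first case comes from a construction that applies to any code with a suitable supercode.

**Proposition 3.2.** *Let the $[n,k]$ code $\mathcal C$ be contained in an $[n,k+\ell]$ code $\mathcal C'$ of distance at least $a+b$. Suppose that some binary linear code of length $n-k$ and codimension at most $\ell$ has distance at least $b$. Then $\overline T_{a,b}(\mathcal C)=n-k$.*

*Proof.* Put $r=n-k$. By hypothesis, there are $w_1,\dots,w_r\in\mathcal C'/\mathcal C$ of which any $b-1$ are linearly independent. Order them so that $w_1,\dots,w_p$ is a basis of their span $W$. Choose $g_{p+1},\dots,g_r\in\mathbb F_2^n/\mathcal C$, each represented by a vector of weight one, that form a basis modulo $W$. Put $g_i=0$ for $i\le p$. Then the elements $w_i+g_i$ form a basis of $\mathbb F_2^n/\mathcal C$. Let $H$ send a vector to the coordinates of its coset in this basis.

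Suppose that $1\le\operatorname{wt}(x)\le a$ and that the support $I$ of $Hx^T$ has fewer than $b$ elements. Since $x\notin\mathcal C$, the set $I$ is nonempty, so $\sum_{i\in I}w_i\ne0$. This coset lies in $\mathcal C'$ and contains a vector of weight at most $a+|I|<a+b$, a contradiction. ∎

For the lower bounds, we first locate the syndromes that no error of weight $a$ produces.

**Theorem 3.3.** *Let $t<a\le2t$ and $j=2t-a$. For sufficiently large $m$, every $s\in\mathbb F_q^t$ outside*
$$Z=\{\rho_t\le j\}\cup\{\rho_{t-2}\le j-2\}$$
*is the syndrome of an error of weight exactly $a$.*

*Proof.* We first show that for any $s$ and $l$, all but at most $l+1$ values of $x$ satisfy
$$\rho_l(s+\gamma(x))\ge\min\{\rho_l(s)+1,\,l\}.\tag{5}$$
If $\rho_l(s)=l$, this follows from (2). Otherwise, take a locator $\sigma$ of least degree $p<l$, and take $x\ne0$ with $\sigma(1/x)\ne0$. Suppose that $s+\gamma(x)$ has a locator $\tau$ of degree at most $p$. By (M1) and (M3), $(1+xz)\sigma\tau$ is even, so all its roots have even multiplicity. Then $\tau/(1+xz)$ is a locator of $s$ of degree less than $p$. This contradiction proves (5).

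By (5), there are distinct $x_1,\dots,x_{t-1-j}\in\mathbb F_q^*$ such that $s^*=s+\sum\gamma(x_i)$ satisfies $\rho_t(s^*)=t$ and $\rho_{t-2}(s^*)=t-2$. It remains to write $s^*$ as a sum of $t+1$ further distinct columns.

The space $M_t(s^*)$ has codimension $t$ and contains no locator of degree less than $t$. It therefore contains locators $\sigma$ and $\tau$ of degrees $t$ and $t+1$. Cancelling leading terms shows that every locator is an $\mathbb F_q[z^2]$-linear combination of these two. Since $\epsilon_{s^*}(0)=1$, they do not both vanish at $0$. By (M3),
$$\sigma\,\partial\tau+\tau\,\partial\sigma=cz^{2t},\qquad c\ne0 .$$
Hence $\sigma$ and $\tau$ are coprime, and $\psi=\tau/\sigma$ is a separable map $\mathbb P^1\to\mathbb P^1$ of degree $t+1$. It has a simple pole at $\infty$ and is unramified away from $z=0$.

A nonzero linear combination of $\sigma$ and $\tau$ that vanishes at $0$ is divisible by $z^2$, by (M2). If it vanished to higher order, a second use of (M2) would give $\rho_{t-2}(s^*)\le t-3$. So the ramification index at $0$ is exactly two.

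Let $\Omega$ be the Galois closure of $\mathbb F_q(z)/\mathbb F_q(\psi)$. Its geometric Galois group is transitive. It is generated by its inertia groups, because the projective line over $\overline{\mathbb F}_q$ has no nontrivial unramified cover. Each nontrivial inertia group has orbits of sizes $2,1,\dots,1$ and is thus generated by a transposition. The geometric group is therefore $S_{t+1}$, and the constant field of $\Omega$ is $\mathbb F_q$.

We now use the Hurwitz formula and the Hasse–Weil bound [15]. The different exponent of $\psi$ at $0$ is $2t$. Over $\overline{\mathbb F}_q$, the same local quadratic extension occurs at each of the $(t+1)!/2$ ramified places of $\Omega$. So $\Omega$ has genus $1+(t-2)(t+1)!/2$ and has $q-O(\sqrt q)$ rational places.

At most $(t+1)(t+1)!$ places lie over $\psi(0)$, $\psi(\infty)$, or some $\psi(1/x_i)$. For large $q$, some other value $c'\in\mathbb F_q$ therefore splits completely. Then $\tau+c'\sigma$ is a scalar multiple of $\prod_{i=1}^{t+1}(1+y_iz)$, where the $y_i\in\mathbb F_q^*$ are distinct from each other and from $x_1,\dots,x_{t-1-j}$. By (M1), $s^*=\sum\gamma(y_i)$. ∎

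We next study sums of curves inside $Z$. Let $K$ be an algebraically closed field of characteristic two. Call an irreducible curve $Y\subseteq K^t$ *admissible* if its first coordinate is nonconstant. An example is $\Gamma=\gamma(K)$. An *$i$-fold sum* is a set $s+Y_1+\dots+Y_i$, where $s\in K^t$ and all the curves are admissible. Such a set is irreducible. For any set $Y$, we write $hY=Y+\dots+Y$ with $h$ summands.

Put $A=K[[\zeta]]$ and $L=K((\zeta))$, and denote reduction modulo $\zeta$ by a bar. Expand the coordinates of an admissible curve $Y$ at a pole of its first coordinate on its smooth projective model. This gives a point $\eta\in L^t$ with $\eta_1\notin A$ that satisfies every polynomial equation valid on $Y$. We call $\eta$ a *branch* of $Y$.

**Lemma 3.4.** *Let $\eta$ be a branch and $1\le l\le t$. There are $\kappa\in\{1,\dots,l\}$ and $\beta\in A^t$ such that*
$$\rho_l(s+\eta)\ge\kappa+\rho_{l-\kappa}(s+\bar\beta)\qquad\text{for all }s\in K^t,\tag{6}$$
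*and such that the following hold.*

1. *If $\kappa=1$, then $\eta\equiv_l\gamma(x)+\beta$ for some $x\in L\setminus A$. If also $l\ge2$, then $\theta_2(\eta)/\eta_1^2\in A$.*
2. *If $\kappa=2$, then $\theta_2(\eta)/\eta_1^2\notin A$.*

*Proof.* Put $N=M_l(\eta)\cap A[z]$. This module contains $z^{2l}A[z]$. The quotient $A[z]/N$ is thus a finitely generated $A$-submodule spanning the $l$-dimensional space $L[[z]]/M_l(\eta)$, so it is free of rank $l$. Consequently $\widehat N=\bar N+z^{2l}K[[z]]$ is a $K[[z^2]]$-submodule of codimension $l$ in $K[[z]]$.

Choose $f\in N$ whose reduction has the least possible order $\kappa$ at $z=0$. Then $\kappa\le l$. The module $\widehat N/\bar f$ contains $K[[z^2]]$ and has codimension $l-\kappa$ in $K[[z]]$. There is only one such module, because $K[[z]]/K[[z^2]]$ is free of rank one over $K[[z^2]]$. Hence $\widehat N=\bar f\,\mathcal O_{l-\kappa}$.

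By Hensel's lemma, $f=PQ$ in $A[z]$, where $P$ is monic, $\bar P=z^\kappa$, and $Q(0)$ is a unit. Put $\beta=\lambda(Q)\in A^t$. Then $P\in M_l(\eta+\beta)$. If $\kappa=0$, this gives $\eta_1=\beta_1\in A$. So $\kappa\ge1$.

Scale a locator $\sigma$ of $s+\eta$ so that it lies in $A[z]$ and has nonzero reduction. Then $\sigma\epsilon_s\in N$. It follows that $\bar\sigma/z^\kappa$ is a locator of $s+\bar\beta$ at level $l-\kappa$, which proves (6).

For $\kappa\le2$ we have $P(0)\ne0$. Otherwise (M2) would force $P=z^2$ and $\eta_1=\beta_1$. Thus $\xi=\eta+\beta$ satisfies $\xi\equiv_l\lambda(P)$. If $\kappa=1$, take $x=1/P(0)$. The claim about $\theta_2$ then follows from (2).

If $P=z^2+P_1z+P_0$, then $\xi_1=P_1/P_0$ and $\theta_2(\xi)=P_1/P_0^2$. So $\theta_2(\xi)/\xi_1^2=1/P_1\notin A$. The second claim follows because $\eta_1/\xi_1$ is a unit and $\theta_2(\eta)+\theta_2(\xi)\in\xi_1^2A$. ∎

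**Lemma 3.5.** *Let $X$ be an $i$-fold sum.*

1. *For $0\le l\le t$, some point of $X$ has $\rho_l\ge\min\{i,l\}$.*
2. *Let $Y$ be admissible with branch $\eta$, and suppose that $\theta_l$ vanishes on $X+Y$. With $\kappa,\beta$ as in Lemma 3.4, $\theta_{l-\kappa}$ vanishes on $X+\bar\beta$, and $\kappa\le l-1-i$.*

*Proof.* If $\rho_l\le p$ on $X+Y$, then $\rho_l(s+\eta)\le p$ for every $s\in X$. By (6), $\rho_{l-\kappa}\le p-\kappa$ on $X+\bar\beta$.

The first claim is trivial for $i=0$ or $l=0$. If it holds for $i$-fold sums at all levels, the observation above gives $p\ge\kappa+\min\{i,l-\kappa\}\ge\min\{i+1,l\}$. This proves the first claim by induction. Taking $p=l-1$ and applying the first claim proves the second. ∎

The curve $\Gamma$ attains the first bound, since $\rho_t\le h$ on $h\Gamma$. We will show that for $2\le h\le t-2$, only translates of $\Gamma$ come within one of it. Call $Y$ *standard at level $l$* if there is $c\in K^t$ with $y+c\equiv_l\gamma(y_1+c_1)$ for all $y\in Y$.

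**Lemma 3.6.** *Let $3\le l\le t$, let $X$ be a $\max\{1,l-3\}$-fold sum, and let $Y$ be admissible and standard at level $l-1$. If $\theta_l$ vanishes on $X+Y$, then $Y$ is standard at level $l$.*

*Proof.* After translating $X$ and $Y$, we have $y\equiv_l\gamma(y_1)+w(y)\mathbf e_l$ on $Y$. We must show that $w$ is constant.

By Lemma 3.5, the set $X^\circ=\{s\in X:\theta_{l-3}(s)\ne0\}$ is nonempty and hence dense in $X$. For $s\in X^\circ$, form its polynomials $\sigma_l$ and $\sigma_{l-2}$, and put
$$R=\frac{\sigma_l}{z^2\sigma_{l-2}} .$$
By (2) and (3), $w(y)=R(1/y_1)$ for all but finitely many $y\in Y$. In particular, $R$ does not depend on $s$.

Suppose that $\theta_{l-1}(s)=0$ for some $s\in X^\circ$. Then $\sigma_l(0)=0$, so $\sigma_l/z^2$ is a polynomial of degree at most $l-2$ in $M_{l-2}(s)$. By Lemma 2.2 it is a scalar multiple of $\sigma_{l-2}$. Hence $w$ is constant.

Otherwise, for every $s\in X^\circ$ both $\sigma_l$ and $\sigma_{l-2}$ are nonzero at $0$. By (M3), their product has derivative $cz^{2l-4}$. If $c=0$, the product is even, so $\sigma_{l-2}\in M_l(s)$. This contradicts $\theta_{l-1}(s)\ne0$. Hence $c\ne0$, and the two polynomials are coprime. Then $R$ determines $\sigma_l$ up to a scalar, and so determines $s_1=\lambda(\sigma_l)_1$. But the first coordinate is not constant on $X^\circ$, so this case cannot occur. ∎

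The next lemma starts the induction on the level. Its proof uses the following consequence of (2). If $\eta\equiv_l\gamma(x)+\beta$ with $x\notin A$ and $\beta\in A^t$, then for $s\in K^t$,
$$\theta_l(s+\eta)=0\quad\Longrightarrow\quad\theta_{l-1}(s+\bar\beta)=0 .\tag{7}$$
To see this, divide by $x^l$ and reduce modulo $\zeta$.

**Lemma 3.7.** *Let $t\ge4$, and let the admissible curve $Y$ have a branch $\eta\equiv_4\gamma(x)+\beta$ with $x\notin A$ and $\beta\in A^t$. If $\theta_4$ vanishes on $s+2Y$ for some $s\in K^t$, then $Y$ is standard at level $3$.*

*Proof.* Translating $Y$ does not change $2Y$, so we may assume $\bar\beta=s$. By (7), $\theta_3$ vanishes on $Y$. A second use of (7) gives $\theta_2(s)=0$, that is, $s\equiv_2\gamma(x_0)$ with $x_0=s_1$.

Since $0\in2Y$, the point $s$ has a locator $\sigma$ at level $4$ of degree at most $3$. The polynomial $(1+x_0z)\sigma$ lies in $M_4(s+\gamma(x_0))\subseteq\mathcal O_2$. It is therefore even, and its order at $0$ is $0$ or $2$. By (M1) and (M2), $s\equiv_3\gamma(x_0)$.

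Consider the functions $\alpha=y_1$ and $g=\theta_2(s+y)$ on $Y$. Since $\bar\beta=s$, equation (2) shows that
$$g/\alpha^2\text{ vanishes at the pole of }\alpha\text{ defining }\eta.\tag{8}$$
Each $y\in Y$ has a locator at level $3$ of degree at most $2$. If $\alpha\ne0$, this locator is nonzero at $0$ by (M2). Hence there are $x_1,x_2\in K$ with
$$y\equiv_3\gamma(x_1)+\gamma(x_2),\qquad\alpha=x_1+x_2,\qquad g=(x_0+x_1)(x_0+x_2)\alpha .$$
If $g$ vanishes identically, then $x_0\in\{x_1,x_2\}$, and $Y$ is standard at level $3$. We assume otherwise and derive a contradiction.

Let $U\subseteq Y$ be the cofinite set where $\alpha g\ne0$. Take $y,y'\in U$, and mark the quantities belonging to $y'$ with primes. At level $4$, the point $s+y+y'$ equals
$$\gamma(x_0)+\gamma(x_1)+\gamma(x_2)+\gamma(x_1')+\gamma(x_2')+(w_0+w+w')\mathbf e_4,$$
where $w_0$ is constant and $w$ depends only on $y$. By (3) and (4),
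$$gg'\prod_{i,p\in\{1,2\}}(x_i+x_p')=(w_0+w+w')\,\Psi,\tag{9}$$
where
$$\Psi=\theta_2(s+y+y')=\alpha\alpha'(\alpha+\alpha')+g+g' .$$

*Case 1: $g$ is a nonzero constant.* The elements $x_0+x_1$ and $x_0+x_2$ are the roots of $z^2+\alpha z+g/\alpha$. The product in (9) is the resultant of two such quadratics, namely
$$\frac{g^2(\alpha+\alpha')^2}{(\alpha\alpha')^2}+\frac{g(\alpha+\alpha')^3}{\alpha\alpha'} .$$
For $\alpha\ne\alpha'$, equation (9) becomes
$$w_0+w+w'=g^4(\alpha^{-2}\alpha'^{-3}+\alpha^{-3}\alpha'^{-2})+g^3(\alpha^{-2}+\alpha'^{-2}).$$
Subtract the equations for two points $y'$ with different values of $\alpha'$. The left side becomes constant in $y$, while the right side is a nonconstant function of $\alpha$. This is a contradiction.

*Case 2: $g$ is nonconstant.* If $\Psi=0$ at $y,y'\in U$, then (9) gives, after relabeling, $x_1=x_1'$. By (4), we then have $\Psi=(x_0+x_2)(x_0+x_2')(x_2+x_2')$. Thus $x_2=x_2'$, and so $(\alpha,g)=(\alpha',g')$.

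Let $\mathcal X$ be the smooth projective curve with function field $K(\alpha,g)$. Choose a cofinite set $\mathcal X^\circ$ on which $(\alpha,g)$ is finite, is injective, and takes only values attained on $U$. For $P'\in\mathcal X^\circ$ with values $(\alpha',g')$, regard
$$\Psi=\alpha'\alpha^2+\alpha'^2\alpha+g+g'$$
as a function on $\mathcal X$. Its only zero in $\mathcal X^\circ$ is $P'$. Below, "general" means "with finitely many exceptions."

Consider a point $P\notin\mathcal X^\circ$.

- If $\alpha$ has a pole of order $p$ at $P$, then for general $P'$ the function $\Psi$ has a pole of order at least $2p$ there.
- If only $g$ has a pole at $P$, so does $\Psi$.
- Suppose that both are finite at $P$ and that $\Psi(P)=0$ for infinitely many $P'$. Then $g=\alpha(P)\alpha^2+\alpha(P)^2\alpha+g(P)$ identically. By (8), $\alpha(P)=0$, so $g$ is constant, contrary to assumption.

For general $P'$, therefore, $\Psi$ has the single zero $P'$, of order at least $2\deg\alpha$. In particular, the differential $\alpha^2\,d\alpha+dg$ vanishes at general points, and hence identically. So $\alpha^3+g=\varphi^2$ for some $\varphi\in K(\mathcal X)$.

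The function $\alpha$ is not a square, since otherwise $g$, and then every element of $K(\alpha,g)$, would be a square. Hence $\alpha+\alpha'$ is a local parameter at a general $P'$. It follows that
$$\Psi=(\alpha+\alpha')^3+(\varphi+\varphi(P'))^2$$
has order at most $3$ there, so $\deg\alpha=1$. By (8), $\alpha^3+g$ now has a pole of order exactly $3$. This is impossible for a square. ∎

**Theorem 3.8.** *Let $2\le j<t$ and $h\ge\max\{2,j-1\}$. If $Y$ is admissible and $\rho_t\le j$ on $hY$, then $Y$ is a translate of $\Gamma$.*

*Proof.* Put $p=\max\{2,j-1\}$. Fixing $h-p$ summands gives a point $s$ such that $\rho_t\le j$ on $s+pY$. Let $\eta$ be a branch of $Y$.

If $t=3$, then $\theta_3$ vanishes on $s+2Y$. Lemma 3.5 gives $\kappa=1$ and shows that $\theta_2$ vanishes on a translate of $Y$. So $Y$ is standard at level $2$, and Lemma 3.6 finishes the proof.

Let $t\ge4$, so that $p+2\le t$. By (M1) and $j\le p+1$,
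$$\theta_l\text{ vanishes on }s+pY+(l-p-2)\Gamma\qquad(p+2\le l\le t).\tag{10}$$
Lemma 3.5 at level $p+2$ gives $\kappa\le2$. Suppose that $\kappa=2$. Then $\theta_p$ vanishes on a translate of $(p-1)Y$, and Lemma 3.5 shows that the same branch has $\kappa=1$ at level $p\ge2$. The two conclusions of Lemma 3.4 about $\theta_2(\eta)/\eta_1^2$ then contradict each other.

Hence $\kappa=1$ and $\eta\equiv_{p+2}\gamma(x)+\beta$. Repeated use of (7) shows that
$$\theta_l\text{ vanishes on a translate of }(l-2)Y\qquad(4\le l\le p+2).\tag{11}$$
By Lemma 3.7, $Y$ is standard at level $3$. Using (10) and (11), Lemma 3.6 makes it standard at levels $4,\dots,t$ in turn. ∎

We now return to finite fields and to the notation of Theorem 3.1. In the ordinary problem, let $E\subseteq\mathbb F_q^t$ be the set of syndromes of errors of weight $a$. In the collective problem, use all weights from $1$ to $a$.

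**Lemma 3.9.** *Fix $h\ge\max\{2,\delta-a\}$. There is a constant $N_0$ with the following property for all sufficiently large $m$. If the points of $B\subseteq\mathbb F_q^t$ have distinct first coordinates, and both $2B$ and $hB$ are disjoint from $E$, then $|B|\le N_0$.*

*Proof.* Put $j=2t-a$. Then $\delta-a$ is $j+1$ in the ordinary problem and $j-1$ in the collective problem. Take $m$ large enough for Theorem 3.3. Any set $B$ as in the statement has the following properties over $F=\mathbb F_q$.

1. Its points have distinct first coordinates.
2. $hB\subseteq Z$.
3. In the collective problem, no sum of two distinct points of $B$ has the form $\gamma(x)+\gamma(x')$ with $x,x'\in F$.

These are first-order conditions on the coordinates of the points. Suppose that $|B|$ can be arbitrarily large. By the compactness theorem, there is then a field $F$ of characteristic two and an infinite set $B\subseteq F^t$ with the same properties. Let $K$ be an algebraic closure of $F$.

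Since $Z$ is closed, the Zariski closure of $B$ in $K^t$ also has property 2. One of its irreducible components contains three distinct points $y,y',y''$ of $B$. By a standard consequence of Bertini's theorem, finitely many points of an irreducible variety of positive dimension lie on an irreducible curve in it. We thus obtain a curve $Y$ through $y,y',y''$ with $hY\subseteq Z$. It is admissible by property 1.

Being irreducible, $hY$ lies in one of the two sets defining $Z$. Lemma 3.5 excludes the second, because $\min\{h,t-2\}\ge j-1$. So $\rho_t\le j$ on $hY$. Since $j<t$, Lemma 3.5 gives $h\le j$. In the ordinary problem this is already a contradiction.

In the collective problem we have $j\ge h\ge2$, so Theorem 3.8 gives $Y=c+\Gamma$ for some $c\in K^t$. Thus
$$y+y'=\gamma(y_1+c_1)+\gamma(y_1'+c_1).\tag{12}$$
The second coordinate of (12) shows that $c_1^2+c_1(y_1+y_1')\in F$. The same holds with $y''$ in place of $y'$. Subtracting gives $c_1(y_1'+y_1'')\in F$, so $c_1\in F$. Now (12) contradicts property 3. ∎

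*Proof of Theorem 3.1.* We begin with the upper bounds. Let $a+b\le\delta$. In the collective problem, apply Proposition 3.2 with $\mathcal C'=\mathcal B_{t-1,m}$, which has distance at least $d-2$. Here $\ell=m$, while a shortened BCH code of length $tm$ and distance at least $b$ needs only $O(\log m)$ checks.

In the ordinary problem, we have $b\le t<a$. Take a systematic matrix $H=(I\mid P)$, after permuting coordinates. Suppose that $\operatorname{wt}(x)=a$ and $\operatorname{wt}(Hx^T)<b$. Then $x+(xH^T,0)$ is a codeword of weight less than $d$, so it is zero. This gives $a<b$, a contradiction. The first case of the theorem follows.

In the second case, take the matrix just constructed for the odd value $b-1$ and append the sum of its rows. Every vector $Hx^T$ now has even weight, so $T\le n-k+1$. The upper bound in the third case is Proposition 2.1.

For the lower bounds, let $H$ be a matrix with $tm+e$ rows that has the required property. The vector $Hx^T$ is the image of the syndrome of $x$ under an injective $\mathbb F_2$-linear map $G:\mathbb F_q^t\to\mathbb F_2^{tm+e}$. Let $D$ be the image of $G$, and let $\phi$ be a linear left inverse of $G$. Then
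$$y\in D,\ \operatorname{wt}(y)<b\quad\Longrightarrow\quad\phi(y)\notin E .\tag{13}$$
The first coordinate of $\phi$ maps onto $\mathbb F_q$. Hence there is a set $J$ of $m$ positions such that this coordinate is injective on the vectors supported in $J$.

Suppose that $a+b\ge\delta+1$ and $e=0$. Then $D$ is the whole space. Let $B$ be the image under $\phi$ of the $m$ unit vectors supported in $J$. By (13), Lemma 3.9 applies with $h=b-1$ and gives $m\le N_0$. So $e\ge1$ for large $m$, which completes the second case.

In the third case, either $b-1>\delta-a$, or $b-1=\delta-a$ is even. Since also $b\ge3$, we have $b-1\ge2v$, and so $u\ge1$. Some coset of $D$ contains at least $2^{-e}\binom mu$ vectors of weight $u$ supported in $J$. Let $B$ be their image under $\phi$. A sum of $2$ or $2v$ of these vectors lies in $D$ and has weight at most $2uv<b$. By (13) and Lemma 3.9 with $h=2v$,
$$2^{-e}\binom mu\le N_0 .$$
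Thus $e\ge u\log_2m-O(1)$. ∎

Because the two thresholds differ, the collective trapping redundancy can exceed all the corresponding ordinary ones by an unbounded amount.

**Corollary 3.10.** *Fix $3\le b\le t$ and put $a=d-b$. For sufficiently large $m$, we have $T_{i,b}(\mathcal B_{t,m})=n-k$ for every $1\le i\le a$, whereas*
$$\overline T_{a,b}(\mathcal B_{t,m})=n-k+\Theta(\log\log n).$$

*Proof.* For $i\le a-2$, use Proposition 3.2 as above. For $i\in\{a-1,a\}$, we have $b\le i$ and $i+b\le d$, so the argument for the systematic matrix applies. The last claim is the third case of Theorem 3.1. ∎

Table I illustrates the theorem for $t=5$. Proposition 2.1 alone gives the upper bound $\log_2m+O(1)$ throughout the first two columns and $2\log_2m+O(1)$ throughout the last two.

**Table I.** Redundant rows needed by long BCH codes with $d=11$, listed as ordinary / collective. Here $\mu=\log_2m$. Entries involving $\mu$ hold up to an additive constant, and $*$ denotes a value between $\mu-O(1)$ and $2\mu+O(1)$.

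| | $b=3$ | $b=4$ | $b=5$ | $b=6$ |
|---|---|---|---|---|
| $a=6$ | $0$ / $0$ | $0$ / $1$ | $0$ / $*$ | $1$ / $*$ |
| $a=7$ | $0$ / $\mu$ | $0$ / $\mu$ | $*$ / $2\mu$ | $*$ / $2\mu$ |
| $a=8$ | $0$ / $\mu$ | $1$ / $\mu$ | $*$ / $2\mu$ | $*$ / $2\mu$ |
| $a=9,10$ | $\mu$ / $\mu$ | $\mu$ / $\mu$ | $2\mu$ / $2\mu$ | $2\mu$ / $2\mu$ |

## IV. Concluding remarks

For long primitive binary BCH codes of fixed distance, and for fixed $d/2<a<d$ and $b\ge3$, we have determined exactly when redundant rows are needed to avoid trapping sets. Sampling rows at random does not reveal these thresholds. By Theorem 3.3, all but an $O(1/n)$ fraction of the syndromes come from errors of weight $a$. A uniformly random parity-check matrix with $n-k$ rows therefore contains an $(a,1)$-trapping set with probability tending to one, even when a suitable matrix of that size exists.

Several questions remain. In the third case of Theorem 3.1, the coefficient of $\log_2m$ is determined only for $a\ge\delta-2$. We expect the upper bound to be sharp in the remaining range as well, but we have not proved this. The lower bounds also do not cover $a=t$, where a positive fraction of the syndromes lies outside $E$. Finally, the compactness argument in Lemma 3.9 does not supply explicit constants. An effective version would show from which length the thresholds hold, and might allow $t$ to grow with $m$.
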